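# Rectifying Vectors Can Undo Every Invertible Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational rectification inference (VRI) trains a classifier on noisy labels by multiplying its logits by a random vector with entries in $(0,1)$. Every resulting update raises the logit of the observed label and lowers all the others, so the method appears unable to overrule a wrong majority. We ask which noise it can undo when the vector depends only on the current logits and the observed label. For class-conditional noise, the answer at the population level is exactly the invertible transition matrices. For each such matrix and each $\delta>0$, we construct one factorized Gaussian rectifier under which training converges from every initialization to the clean posterior, whenever that posterior has entries at least $\delta$. If the matrix has a positive diagonal, the same rectifier recovers every other posterior to within $\delta$. The KL term can be made arbitrarily small. For general instance-dependent noise with positive label probabilities, rectification approaches the best error attainable from the noisy posterior. Scalar sample weights, in contrast, fail whenever the transition matrix has negative determinant. The construction stores information in the softmax normalizer, which the prediction ignores.

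## 1 Introduction

A common way to learn from noisy labels is to let a small meta-network modify the loss of each sample. Meta-Weight-Net (Shu et al., 2019) multiplies the loss by a scalar. WarPI (Sun et al., 2022) multiplies the logits by a random *rectifying vector*. VRI (Sun et al., 2026) confines the multiplier to $(0,1)^C$, where $C$ is the number of classes, and adds a KL term that keeps its distribution close to a prior that does not see the label.

VRI is reported to retain 86% accuracy on CIFAR-10 under 70% flip noise, whereas Meta-Weight-Net breaks down above 50%. The available theory leaves two things unexplained. 1) The convergence theorem for VRI bounds the meta-gradient and does not identify the classifier that is learned. 2) No theorem separates vectors from scalar weights. There is even a reason to expect the same limitation from both: a positive multiplier changes the size of each gradient coordinate, but never its sign.

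We therefore ask: **which label noise can be undone by rescaling the logits?** We let the rectifier see only the logits and the observed label. A rectifier that could identify the input could simply store its clean posterior, which would make the question empty.

The sign constraint turns out to be almost no restriction. A classifier has $C$ logits, but its prediction has only $C-1$ degrees of freedom. A rectifier can use the remaining one as memory, and this single scalar suffices for any number of classes. We obtain four results.

- A transition matrix can be undone by rectification if and only if it is invertible. This includes a permutation under which every label is wrong (Theorem 1).
- Under general noise, rectification can approximate any measurable function of the noisy posterior (Theorem 2).
- The same limits are reached by stochastic gradient descent with one Monte Carlo sample, and by a linear head shared among inputs with independent features (Theorem 3).
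- The recovery guarantee fails for scalar weights. It also fails with a KL term of exactly zero, although any positive KL budget suffices (Propositions 1 and 2).

Section 2 reviews earlier work. Section 3 gives the model, the construction and the theorems. Section 4 works through an example and removes the ingredients in turn, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

**Re-weighting.** Liu and Tao (2016) show that importance weights correct binary noise when the two flip rates sum to less than one, that is, when the transition matrix has positive determinant. For deterministic clean labels, uncorrected training gives the right classifier exactly when each diagonal entry is the largest in its row (Gui et al., 2021; Zhu et al., 2024). The guarantee of Gui et al. for small-loss selection also assumes diagonal dominance.

**Correcting.** Backward and forward correction handle any known invertible matrix (Natarajan et al., 2013; Patrini et al., 2017). They mix losses or predictions across classes, so an update can directly favor a class other than the observed one. A rectifying vector cannot do this. Feng et al. (2026) show that the population guarantee of forward correction need not survive memorization of a finite sample. Our guarantees are also population statements.

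**Multiple time scales.** Fisher and Fuller (1958) stabilize a linear system by giving its coordinates widely separated speeds; see also Ballantine (1970). Subotić et al. (2019) give a Lyapunov theory for nested nonlinear systems. Our Lemma 4 is an elementary instance of this known technique.

**Extra dimensions.** Dupont et al. (2019) use additional coordinates to remove topological restrictions on neural ODEs. Encoding a vector in one scalar, as in our proof of Theorem 2, is familiar from the approximation theory of narrow networks (Park et al., 2021).

**Relation to this work.** To our knowledge, the noise that logit rectification can undo has not been characterized before. We show that rectification reaches the full range of matrices covered by loss correction, with global convergence and without diagonal dominance or a condition on the sign of the determinant. The main new step writes the inverse of an arbitrary transition matrix as a sequence of increasing scalar equations, one for each logit.

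## 3 Method

We first describe a large family of mean updates that a rectifier can produce. We then select a member of this family that inverts the noise.

### 3.1 Preliminaries

**Noisy labels.** Let $C\ge2$. Write $\Delta$ for the probability simplex, $\Delta^\circ$ for its positive vectors, and $\Delta_\delta=\{p\in\Delta:\min_kp_k\ge\delta\}$. An input has a clean posterior $p\in\Delta$ and a noisy posterior $r\in\Delta$. Under class-conditional noise, $r=T^\top p$, where $T_{ij}$ is the probability that class $i$ receives label $j$.

We write $s$ for the softmax, $\pi$ for the sigmoid, $e_y$ for a standard basis vector and $\|\cdot\|$ for the maximum norm. Scalar functions act on vectors coordinatewise.

**Rectified training.** A *rectifier* assigns to logits $z\in\mathbb R^C$ and a label $y$ a mean $\mu(z,y)\in\mathbb R^C$ and standard deviations $\sigma(z,y)\in[0,\infty)^C$, both smooth in $z$. We draw $v$ from the corresponding factorized Gaussian, put $g=\pi(v)$, and use the loss $-\log s_y(g\odot z)$. Its negative gradient is

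$$
D(z,y,v)=g\odot\big(e_y-s(g\odot z)\big).\tag{1}
$$

The Gaussian and the sigmoid are those of VRI. The input convention is that of WarPI: the meta-network reads the logits, detached from the computation graph. VRI instead reads the embedding from which the logits are computed. As in VRI's final classifier step, the KL term does not enter (1).

Always $D_y>0$ and $D_k<0$ for $k\ne y$. Following the usual approach to consistency, we first treat the logits of each input as free parameters. The *rectified flow* is

$$
\dot z=F(z,r):=\sum_y r_y\,\mathbb E_vD(z,y,v),\tag{2}
$$

and the prediction is the unrectified vector $s(z)$. The field is smooth and bounded, so solutions exist for all time. The same rectifier must serve all inputs, without being told $p$ or $r$.

### 3.2 Triangular Rectification

**Lemma 1 (Realization).** *Let $b:\mathbb R^C\to(0,1)^C$, $a:\mathbb R^C\to(0,\infty)^C$ and $\sigma:\mathbb R^C\to[0,\infty)$ be smooth, and let $Q\subset\mathbb R^C$ be compact. There are a rectifier with standard deviation $\sigma(z)$ in every coordinate and a smooth $\gamma:\mathbb R^C\to(0,1]$, constant on $Q$, such that*

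$$
F_k(z,r)=\gamma(z)\,a_k(z)\,\big(r_k-b_k(z)\big)\qquad\text{for all }z\in\mathbb R^C,\ r\in\Delta.\tag{3}
$$

*If $\sigma>0$, the KL divergence from the law of $v$ to a suitable factorized Gaussian prior, depending only on $z$, is at most $B(z)/\sigma(z)^2$. Here $B$ is a smooth positive function determined by $b$.*

The proof is in Appendix A.1. In (3), logit $k$ is driven by $r_k$ alone, and with a positive sign. Everything else it needs must be read from the other logits. The next lemma arranges $T^{-1}$ in a suitable form.

**Lemma 2 (Triangular Decoding).** *If $T$ is invertible, the classes can be numbered so that there are affine functions $\ell_1,\dots,\ell_C$ with*

$$
p_k=r_k+\ell_k(r_1,\dots,r_{k-1},\,p_{k+1},\dots,p_C)\qquad\text{for all }p\in\Delta,\ r=T^\top p.\tag{4}
$$

This is also proved in Appendix A.1. Gaussian elimination on $T^\top$ could produce zero or negative coefficients of $r_k$. The redundant relation $\sum_kp_k=1$ lets us make all of them equal to one.

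### 3.3 The Learning Process

Call a family of smooth functions $f_1,\dots,f_C:[0,1]^C\to\mathbb R$ a *decoder* if $\partial_kf_k>0$ for every $k$. Lemma 2 supplies the decoder

$$
f_k(w)=w_k+\ell_k(w_{<k},w_{>k}).\tag{5}
$$

A decoder can take values outside $[0,1]$, so we saturate it. Fix $\tau\in(0,1/4)$ and three smooth functions:

- a bijection $\chi:\mathbb R\to(0,1)$ with $\chi'>0$ and $\chi(t)=e^t$ for $t\le\log(1-\tau)$;
- a function $J:\mathbb R\to(\tau/2,1-\tau/2)$ with $J'>0$ and $J(t)=t$ on $[\tau,1-\tau]$;
- a cutoff $\omega:[0,1]\to[0,1]$ that equals $1$ on $[\tau/2,1-\tau/2]$, vanishes outside $(\tau/4,1-\tau/4)$, and is monotone on each of the two intervals in between.

Set

$$
\psi_k(w)=(1-\omega(w_k))\,w_k+\omega(w_k)\,J(f_k(w)),
$$

and define $u=\Psi(w)$ by back-substitution:

$$
u_k=\psi_k(w_{\le k},u_{>k}),\qquad k=C,C-1,\dots,1.\tag{6}
$$

The rectifier regards $\chi(z)$ as the output of this procedure. It compares the corresponding input with the observed labels, and moves each coordinate much more slowly than the preceding one.

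**Lemma 3 (Global Convergence).** *For every decoder and every $\tau$, the map $\Psi$ is a diffeomorphism of $[0,1]^C$ that preserves the open cube. There is an $\varepsilon\in(0,1)$ such that every rectifier given by Lemma 1 with*

$$
b(z)=\Psi^{-1}(\chi(z)),\qquad a_k(z)=\varepsilon^k/\chi'(z_k)\tag{7}
$$

*satisfies $\chi(z(t))\to\Psi(r)$ for all $r\in\Delta$ and all $z(0)$. For $r\in\Delta^\circ$, the point $z^*(r)=\chi^{-1}(\Psi(r))$ is a globally asymptotically stable equilibrium.*

The proof is in Appendix A.2.

**Variance and KL term.** The functions in (7) do not depend on $\sigma$. In each of Theorems 1–3 we may therefore prescribe any smooth $\sigma(z)\ge0$, including the collapsed case $\sigma=0$. Alternatively, for any $\kappa>0$, the choice $\sigma^2=B/\kappa$ makes the KL term at most $\kappa$ at every $(z,y)$.

### 3.4 Convergence Analysis

**Theorem 1 (Exact Recovery).** *For a transition matrix $T$, the following are equivalent.*

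1. *$T$ is invertible.*
2. *For every $\delta>0$ there is a rectifier such that, for every $p\in\Delta_\delta$ and every initialization, the flow (2) with $r=T^\top p$ satisfies $s(z(t))\to p$.*

*When they hold, one can arrange that $z(t)\to\log p$ for all $p\in\Delta_\delta$. If also $T_{kk}>0$ for all $k$, the same rectifier can be chosen so that, for every $p\in\Delta$ and every initialization, $s(z(t))$ converges to a point within $\delta$ of $p$.*

The proof is in Appendix A.3.

Flip noise has $T=(1-\rho)I+\rho\Pi$, where $\Pi$ is the matrix of a map on the classes. The eigenvalues of $\Pi$ are zero or roots of unity. The whole theorem therefore applies at every rate $\rho<1$ other than $1/2$, including to deterministic clean labels.

The last assertion needs some hypothesis beyond invertibility. If class $k$ always receives the label $y\ne k$ and $p=e_k$, then $z_y-z_k$ can only increase.

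Next we drop the transition matrix. Let an input $X$, its clean label $Y^*$ and its noisy label have any joint distribution, with noisy posterior $r(X)$. The least clean error of a classifier that depends on $X$ only through $r(X)$ is

$$
\mathcal E^*=1-\mathbb E\max_k\Pr\big(Y^*=k\mid r(X)\big).
$$

It equals the Bayes error whenever the noisy posterior determines the clean one.

**Theorem 2 (General Noise).** *Suppose $r(X)\in\Delta^\circ$ almost surely. For every Borel map $\phi:\Delta^\circ\to\Delta$ and every $\delta>0$, there is a rectifier whose flow has a globally asymptotically stable equilibrium $z^*(r)$ for each $r\in\Delta^\circ$, with*

$$
\Pr\big(\|s(z^*(r(X)))-\phi(r(X))\|>\delta\big)<\delta .
$$

*In particular, the clean error of the limiting classifier can be made arbitrarily close to $\mathcal E^*$. If all inputs start from the same logits, no rectifier has error below $\mathcal E^*$ at any time.*

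The proof is in Appendix A.4. These limits also survive sampling noise and weight sharing.

**Theorem 3 (Sampling and Shared Weights).** *Let $z^*$ be the limit map of Lemma 3 for any decoder and any $\tau$, such as those used for Theorems 1 and 2.*

*(a) Use the rectifier of Lemma 3 and let $r\in\Delta^\circ$. At step $t$, draw one fresh label $y_t\sim r$ and one vector $v_t$, and put $z_{t+1}=z_t+\alpha_tD(z_t,y_t,v_t)$. If $\alpha_t>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $z_t\to z^*(r)$ almost surely from every initialization.*

*(b) Let $n$ inputs have probabilities $m_i>0$, linearly independent features $\varphi_i$ and noisy posteriors $r^i$. Put $z^i=W\varphi_i$ and train by $\dot W=\sum_im_iF(z^i,r^i)\varphi_i^\top$. For every $\delta'>0$ and every bounded set of initial weights, there is one rectifier under which $z^i(t)\to z^*(r^i)$ for all $i$, whenever $r^1,\dots,r^n\in\Delta_{\delta'}$.*

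The proof is in Appendix A.5.

## 4 Further Analysis

### 4.1 A Worked Example

Take two classes with 75% of the labels flipped. Then (4) holds with $\ell_1(p_2)=\frac34-\frac32p_2$ and $\ell_2(r_1)=3r_1-\frac32$. Where saturation is inactive, $u=\chi(z)=e^z$ and

$$
b_1=u_1+\tfrac32u_2-\tfrac34,\qquad b_2=u_2-3b_1+\tfrac32 .
$$

The fast coordinate $u_1$ settles where $b_1=r_1$, that is, where

$$
u_1+u_2-1=r_1-\big(\tfrac14+\tfrac12u_2\big).
$$

The softmax normalizer thus records the gap between the observed frequency of label 1 and the frequency implied by $u_2$. The slow coordinate is then driven by $r_2-b_2=p_2-u_2$, which points toward the clean value.

Up to the factor $\gamma$, the Jacobian of the flow in $u$ is

$$
-\begin{pmatrix}\varepsilon&0\\0&\varepsilon^2\end{pmatrix}\begin{pmatrix}1&3/2\\-3&-7/2\end{pmatrix}.
$$

Its determinant is $\varepsilon^3$ and its trace is $-\varepsilon+\frac72\varepsilon^2$. The equilibrium is therefore asymptotically stable exactly when $\varepsilon<2/7$.

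### 4.2 Ablation Study

**Replacing the vector by a scalar.** Let a sample with logits $z$ and label $y$ have a detached weight $w_y(z)\in(0,1]$, smooth in $z$. This includes positive smooth weights computed from the loss. The flow becomes

$$
\dot z=\sum_yr_y\,w_y(z)\,\big(e_y-s(z)\big).\tag{8}
$$

It conserves $\sum_kz_k$, so the spare coordinate cannot be used.

**Proposition 1 (Scalar Weights).** *Suppose $\det T<0$, and put $\delta_0=1/(3C)$. For every such $w$, there are a $p\in\Delta_{2\delta_0}$ and an initialization for which (8) with $r=T^\top p$ satisfies $\limsup_{t\to\infty}\|s(z(t))-p\|\ge\delta_0$.*

For cyclic flips on an even number of classes, $\det T=(1-\rho)^C-\rho^C$. Proposition 1 and Theorem 1 therefore separate weighting from rectification at every rate above $1/2$.

**Setting the KL term to zero.** If the KL term vanishes identically, the law of $v$ does not depend on the label.

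**Proposition 2 (Zero KL).** *Suppose $T_{ij}>T_{ii}$ for some $i\ne j$. There is a $p\in\Delta^\circ$ such that, for every label-independent rectifier with positive variances, no stationary point of (2) with $r=T^\top p$ satisfies $s(z)=p$.*

Thus, when a wrong label is more frequent than the correct one, the KL cost of convergence to $\log p$ has infimum zero, and the infimum is not attained. Both propositions are proved in Appendix A.6.

## 5 Conclusion

Rectification never changes the sign of a gradient coordinate, yet it can undo every invertible transition matrix. Scalar weights cannot. Randomness is not needed for this expressive power, but it allows an arbitrarily small KL term.

These are existence results. The rectifier is built from the noise law and the tolerance, and we do not show that bi-level training finds it or that trained VRI models use this mechanism. The construction is also slow: its multipliers are small, and its speeds differ by a factor of $\varepsilon^{C-1}$. Whether such a spread is necessary remains open.

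## Appendix A

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1 (Realization).**

*Proof.* Let $\zeta\sim\mathcal N(0,I)$ and $Z_k=e^{\sigma(z)\zeta_k}$. With $t=e^\mu$, the multipliers are $g_k=t_kZ_k/(1+t_kZ_k)$. For $t\in[0,\infty)^C$, define

$$
\Phi_k(t,z,y)=\log\mathbb E\left[\frac{Z_ke^{-\sigma^2/2}}{1+t_kZ_k}\cdot\frac{1_{y=k}-s_k(g\odot z)}{1_{y=k}-1/C}\right].
$$

The integrand is positive. Locally uniformly in $(t,z)$, it and each of its derivatives are bounded by a function of the form $Ae^{A\|\zeta\|}$. Hence $\Phi$ is smooth up to the boundary of the orthant, and $\Phi(0,z,y)=0$. By (1),

$$
\mathbb E_vD_k=(1_{y=k}-1/C)\exp\big(\mu_k+\sigma^2/2+\Phi_k(e^\mu,z,y)\big).
$$

Put

$$
\beta_{ky}=\log\frac{1_{y=k}-b_k}{1_{y=k}-1/C},\qquad \nu_k=\log(\gamma a_k)-\sigma^2/2,
$$

and seek $\mu_k=\nu_k+\beta_{ky}+h_k$. The identity $\mathbb E_vD_k=\gamma a_k(1_{y=k}-b_k)$ holds for all $k$ exactly when

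$$
h=-\Phi\Big(\gamma\,\big(a_ke^{\beta_{ky}-\sigma^2/2+h_k}\big)_{k\le C},\,z,\,y\Big).\tag{9}
$$

As $\gamma\to0$, the right side and its derivative in $h$ tend to zero, uniformly for $\|h\|\le1$ and $z$ in a compact set. For $\gamma$ below a locally uniform positive threshold, the right side is therefore a $\frac12$-contraction from $[-1,1]^C$ into $[-\frac12,\frac12]^C$.

A partition of unity gives a smooth $\gamma(z)\in(0,1]$ that lies below this threshold for all $y$ and is constant on $Q$. Equation (9) then has a unique solution $h(z,y)$ in the cube, which is smooth by the implicit function theorem. Averaging over $y\sim r$ gives (3).

Finally, the KL divergence to the prior $\mathcal N(\nu(z),\sigma(z)^2I)$ is $\sum_k(\beta_{ky}+h_k)^2/(2\sigma^2)$. This is at most $B/\sigma^2$ for $B=\sum_{k,y}(1+\beta_{ky}^2)$. ∎

**Lemma 2 (Triangular Decoding).**

*Proof.* Let $N_k$ be the $k\times C$ matrix consisting of the row $\mathbf 1^\top$ and the first $k-1$ rows of $T^\top$. The rows of $T^\top$ are independent and sum to $\mathbf 1^\top$. Hence $N_k$ has rank $k$ for all $k\le C$, under any numbering of the classes.

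We number the classes so that the first $k$ columns of $N_k$ are independent for every $k$. This holds for $k=1$. Suppose it holds up to some $k<C$. Then the first $k$ columns of $N_{k+1}$ are independent too. Since $N_{k+1}$ has rank $k+1$, some later column extends them to a basis. Give that class the number $k+1$. Only classes numbered above $k$ are exchanged, so the earlier conditions and the choice of rows in $N_{k+1}$ are unaffected.

Now $N_kp=(1,r_1,\dots,r_{k-1})^\top$. Solving for the first $k$ coordinates expresses all of $p$ as an affine function of $(r_{<k},p_{>k})$. In particular, $p_k-(T^\top p)_k$ is such a function. ∎

### A.2 Proof of Lemma 3

**Lemma 4 (Separated Speeds).** *For $c,L>0$ there are $\varepsilon\in(0,1)$ and $A>0$, depending only on $c,L,C$, with the following property. If locally Lipschitz functions $d_1,\dots,d_C:[0,\infty)\to[0,\infty)$ satisfy*

$$
\dot d_k\le\varepsilon^k\Big(-c\,d_k+L\sum_{i<k}d_i+\varepsilon L\sum_{i=1}^Cd_i\Big)\quad\text{almost everywhere},\tag{10}
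$$

*then $\sum_kd_k(t)\le Ae^{-t/A}\sum_kd_k(0)$.*

*Proof.* Take $\theta=\min\{1/2,\,c/(8L)\}$, $\varepsilon=\theta^C$ and $V=\sum_k(\theta/\varepsilon)^kd_k$. Then

$$
\dot V\le\sum_i\big(-c\theta^i+2L\theta^{i+1}+2L\varepsilon\theta\big)d_i\le-\frac c2\sum_i\theta^id_i\le-\frac c2\,\varepsilon^CV .
$$

Integrating proves the claim. ∎

**Lemma 3 (Global Convergence).**

*Proof. Step 1: invertibility.* We have

$$
\partial_k\psi_k=1-\omega(w_k)+\omega(w_k)J'(f_k)\,\partial_kf_k+\omega'(w_k)\big(J(f_k)-w_k\big).
$$

Where $\omega'>0$, we have $w_k<\tau/2<J(f_k)$. Where $\omega'<0$, we have $w_k>1-\tau/2>J(f_k)$. The last term is thus nonnegative, and $\partial_k\psi_k>0$ on the closed cube. Also, $\psi_k(w)=w_k$ when $w_k\notin(\tau/4,1-\tau/4)$.

Replacing $w_k$ by $\psi_k(w)$ is therefore a diffeomorphism of the cube that preserves its interior. The map $\Psi$ is a composition of $C$ such maps, and

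$$
\Psi^{-1}(u)_k=u_k\quad\text{whenever }u_k\notin(\tau/4,1-\tau/4).\tag{11}
$$

*Step 2: change of time.* In the coordinates $u=\chi(z)$, the vector field (3) is $\gamma$ times that of

$$
\dot u_k=\varepsilon^k(r_k-b_k),\qquad b=\Psi^{-1}(u).\tag{12}
$$

By (11), $\dot u_k\ge-u_k$ near $u_k=0$ and $\dot u_k\le1-u_k$ near $u_k=1$. Solutions of (12) thus remain in the open cube at all finite times. Along a solution, $t\mapsto\int_0^t dt'/\gamma$ is an increasing bijection of $[0,\infty)$, since $\gamma$ is continuous and $0<\gamma\le1$. This reparametrization gives the rectified flow, so it suffices to study (12).

*Step 3: triangular errors.* Define

$$
\xi_k=u_k-\psi_k(r_{\le k},u_{>k}).
$$

By (6), $u_k=\psi_k(b_{\le k},u_{>k})$. Hence $\xi=H(b-r)$, where $H$ is lower triangular with

$$
H_{ki}=\int_0^1\partial_i\psi_k\big((r+\lambda(b-r))_{\le k},\,u_{>k}\big)\,d\lambda\qquad(i\le k).
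$$

By compactness, the entries of $H$ are bounded and its diagonal is bounded below by a positive constant, uniformly in $u$ and $r$. The lower triangular matrix $H^{-1}$ has the same two properties. In particular, $\|\xi\|$, $\|b-r\|$ and $\|u-\Psi(r)\|$ are uniformly comparable.

*Step 4: convergence.* Along (12),

$$
\dot\xi_k=-\varepsilon^k(H^{-1}\xi)_k+\sum_{j>k}\varepsilon^j\,\partial_j\psi_k(r_{\le k},u_{>k})\,(H^{-1}\xi)_j .
$$

Thus $d_k=|\xi_k|$ satisfies (10) wherever $d_k>0$, with constants $c,L$ independent of $r$ and of $\varepsilon\in(0,1)$. At almost every time where $d_k=0$, its derivative is zero and the right side of (10) is nonnegative.

Choose $\varepsilon$ by Lemma 4. For a constant $A'$, solutions of (12) then satisfy

$$
\|u(t)-\Psi(r)\|\le A'e^{-t/A}\|u(0)-\Psi(r)\|.
$$

This proves convergence. If $r\in\Delta^\circ$, then $\Psi(r)$ lies in the open cube, and the same bound gives stability of $z^*(r)$. ∎

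### A.3 Proof of Theorem 1

*Necessity.* Suppose $T^\top h=0$ with $h\ne0$. Then $\mathbf 1^\top h=\mathbf 1^\top T^\top h=0$. The uniform vector and a small perturbation of it along $h$ both lie in $\Delta_{1/(2C)}$ and induce the same flow. The prediction cannot converge to both.

*Sufficiency.* Apply Lemma 3 to the decoder (5), with

$$
\tau\le\delta\min\Big\{1,\ \min_k\sum_iT_{ik}\Big\}.
$$

The right side is positive because $T$ has no zero column. For $p\in\Delta_\delta$, all coordinates of $p$ and of $r=T^\top p$ lie in $[\tau,1-\tau]$. By (4),

$$
\psi_k(r_{\le k},p_{>k})=J(p_k)=p_k .
$$

Hence $\Psi(r)=p$ and $z(t)\to\chi^{-1}(p)=\log p$.

*The closed simplex.* Suppose $t_0=\min_kT_{kk}>0$. Take any $p\in\Delta$ and put $u^*=\Psi(r)$. The constants in $O(\cdot)$ below depend only on $T$.

By (6), $u_k^*$ is a convex combination of $r_k$ and $J\big(r_k+\ell_k(r_{<k},u^*_{>k})\big)$. We have $|J(t)-p_k|\le\tau+|t-p_k|$ for every real $t$. By (4), the second number is therefore within

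$$
\tau+O\big(\max_{j>k}|u_j^*-p_j|\big)
$$

of $p_k$, where the empty maximum is zero.

The first number has positive weight only if $r_k<\tau$ or $r_k>1-\tau$. In those cases $|r_k-p_k|\le\tau/t_0$, because

$$
r_k\ge t_0p_k,\qquad 1-r_k=\sum_{j\ne k}r_j\ge t_0(1-p_k).
$$

Downward induction on $k$ gives $\|u^*-p\|=O(\tau)$.

The function $E=\exp\circ\chi^{-1}$ extends to a continuous increasing map $[0,1]\to[0,\infty]$ that is the identity on $[0,1-\tau]$. The prediction is $E(u)$ divided by the sum of its coordinates. For small $\tau$, the vector $u^*$ is nonzero and has at most one coordinate above $1-\tau$. The prediction therefore converges.

If no coordinate exceeds $1-\tau$, the limit is $u^*/\sum_ku^*_k=p+O(\tau)$. If $u_k^*>1-\tau$, then $p=e_k+O(\tau)$, $E(u_k^*)\ge1-\tau$, and $E(u_j^*)=O(\tau)$ for $j\ne k$. The limit is again $p+O(\tau)$. Taking $\tau$ small enough completes the proof. ∎

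### A.4 Proof of Theorem 2

Choose $p^1,\dots,p^N\in\Delta^\circ$ with distinct last coordinates so that every point of $\Delta$ is within $\delta/2$ of one of them. Partition $\Delta^\circ$ into Borel sets $B_i$ on which $\|\phi-p^i\|\le\delta/2$. By inner regularity, there are compact sets $R_i\subset B_i$ whose union contains $r(X)$ with probability greater than $1-\delta$.

A point of $\Delta$ is determined by its first $C-1$ coordinates, so the projections of the $R_i$ onto these coordinates are disjoint compact sets. Choose a smooth $G_C:\mathbb R^{C-1}\to\mathbb R$ that equals $p_C^i$ on the $i$-th projection. For $k<C$, choose a polynomial $G_k$ with $G_k(p_C^i)=p_k^i$ for all $i$. For $\eta>0$, the functions

$$
f_C(w)=G_C(w_{<C})+\eta w_C,\qquad f_k(w)=G_k(w_C)+\eta w_k\quad(k<C)
$$

form a decoder.

Fix $\tau$ so that all coordinates of the $p^i$, and of the points of $\bigcup_iR_i$, lie in $[2\tau,1-2\tau]$. For $r\in R_i$ and small $\eta$, no saturation occurs in (6). Thus $u=\Psi(r)$ satisfies

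$$
u_C=p_C^i+\eta r_C,\qquad u_k=G_k(u_C)+\eta r_k=p_k^i+O(\eta)\quad(k<C).
$$

For small $\eta$, it follows that $s(z^*(r))=u/\sum_ku_k$ is within $\delta/2$ of $p^i$, uniformly over $r\in R_i$ and over $i$. Lemma 3 now gives the first assertion.

Take $\phi_k(r)=\Pr(Y^*=k\mid r(X)=r)$. When the prediction is within $\delta$ of $\phi(r)$, its top class has conditional probability at least $\max_k\phi_k(r)-2\delta$. The limiting error is therefore at most $\mathcal E^*+3\delta$.

Conversely, with a common initialization, the solution of (2) at any time is a function of $r(X)$ alone. Its error is at least $\mathcal E^*$. ∎

### A.5 Proof of Theorem 3

**Part (a).** We use the following form of the ODE method (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7). Suppose that $z_{t+1}=z_t+\alpha_t(F(z_t)+M_{t+1})$, where $F$ is bounded and locally Lipschitz, the $M_t$ are uniformly bounded martingale differences, and the step sizes are as stated. If the iterates are almost surely bounded, their limit set is almost surely a nonempty compact invariant set of $\dot z=F(z)$.

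By Lemma 3, the only such set here is $\{z^*(r)\}$. Since $\|D\|\le1$, it remains to bound the iterates.

By (11), there is an $R$ such that $z_kF_k(z,r)\le0$ whenever $|z_k|\ge R$. The function $U(z)=\sum_k(|z_k|-R)_+^2$ has a $2$-Lipschitz gradient in the Euclidean norm, and $\langle\nabla U,F\rangle\le0$. Hence

$$
\mathbb E\big[U(z_{t+1})\mid z_0,\dots,z_t\big]\le U(z_t)+C\alpha_t^2 .
$$

Thus $U(z_t)+C\sum_{j\ge t}\alpha_j^2$ is a nonnegative supermartingale. It is almost surely bounded, and so is $z_t$.

**Part (b).** Keep $b$ as in (7), but now take $a_k=\varepsilon^k$. Let $K=(\varphi_i^\top\varphi_l)_{i,l}$, which is positive definite, and let $M=\operatorname{diag}(m_i)$. Bold symbols collect one class over all inputs, as in $\mathbf z_k=(z_k^i)_{i\le n}$. Put $|\mathbf x|_*^2=\mathbf x^\top K^{-1}\mathbf x$. We first study

$$
\dot{\mathbf z}_k=-\varepsilon^kKM(\mathbf b_k-\mathbf r_k).\tag{13}
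$$

By (11), there is a constant $A$ such that $z_k(b_k(z)-r_k)\ge\frac{\delta'}2|z_k|-A$ for all $z$ and all $r\in\Delta_{\delta'}$. Therefore

$$
\frac12\frac d{dt}|\mathbf z_k|_*^2\le-\varepsilon^k\sum_im_i\Big(\frac{\delta'}2|z_k^i|-A\Big).
$$

For a large $R$ independent of $\varepsilon$, the compact set $\mathcal S=\{\max_k|\mathbf z_k|_*\le R\}$ is thus forward invariant and contains all allowed initial logits.

Define

$$
\tilde\psi_k(w_{\le k},z_{>k})=\chi^{-1}\big(\psi_k(w_{\le k},\chi(z_{>k}))\big),\qquad \xi_k^i=z_k^i-\tilde\psi_k(r^i_{\le k},z^i_{>k}).
$$

On $\mathcal S$, all $b(z^i)$ and $r^i$ lie in a fixed compact convex subset of the open cube. Step 3 of Appendix A.2 therefore applies to $\tilde\psi_k$. It gives $b(z^i)-r^i=\Lambda^i\xi^i$, where $\Lambda^i$ is lower triangular, uniformly bounded, and has a uniformly positive diagonal. The derivatives of $\tilde\psi_k$ in $z_{>k}$ are also bounded there. Hence

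$$
\frac12\frac d{dt}|\boldsymbol\xi_k|_*^2=-\varepsilon^k\sum_im_i\,\xi_k^i\sum_{j\le k}\Lambda^i_{kj}\xi_j^i+O\Big(\varepsilon^{k+1}|\boldsymbol\xi_k|_*\sum_j|\boldsymbol\xi_j|_*\Big).
$$

By equivalence of norms, $d_k=|\boldsymbol\xi_k|_*$ satisfies (10) with constants independent of $\varepsilon$ and of the $r^i$. Choose $\varepsilon$ by Lemma 4. Then $b(z^i)\to r^i$, so $z^i\to z^*(r^i)$.

Finally, apply Lemma 1 with a compact set $Q$ containing every logit vector that occurs in $\mathcal S$. On $\mathcal S$, the shared-weight flow is (13) multiplied by a positive constant. ∎

### A.6 Proofs of Propositions 1 and 2

**Proposition 1 (Scalar Weights).**

*Proof.* Let $\bar p=\mathbf 1/C$. Suppose, for a contradiction, that $\limsup_t\|s(z(t))-p\|<\delta_0$ for every initialization and every $p\in\Delta$ with $\|p-\bar p\|\le\delta_0$. All such $p$ lie in $\Delta_{2\delta_0}$.

We work on the invariant hyperplane $\mathcal H=\mathbf 1^\perp$. Let $F_0$ be the vector field (8) for $p=\bar p$. We compute the Brouwer degree of $-F_0$ at $0$ in two ways.

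*First computation.* The field (8) equals $\Gamma(z)r$, where $\Gamma=(I-s\mathbf 1^\top)\operatorname{diag}(w)$. The kernel of $\Gamma$ is spanned by the positive vector $(s_k/w_k)_k$. Let $R(z)\in\Delta^\circ$ be its normalization, and put $P(z)=T^{-\top}R(z)$. The coordinates of $P(z)$ sum to one, and

$$
-F_0=\Gamma\,T^\top(P-\bar p).\tag{14}
$$

If $\|P(z)-\bar p\|\le\delta_0$, then $P(z)$ is a clean posterior for which $z$ is stationary. Our assumption then gives $\|s(z)-P(z)\|<\delta_0$. Consequently

$$
\mathcal U=\{z\in\mathcal H:\|P(z)-\bar p\|<\delta_0\}\ \subset\ \mathcal O=\{z\in\mathcal H:\|s(z)-\bar p\|<2\delta_0\},
$$

and both sets are open and bounded.

On $\partial\mathcal U$ we have $\|s-P\|<\delta_0=\|P-\bar p\|$, so $P-\bar p$ and $s-\bar p$ have the same degree on $\mathcal U$. This degree is $0$ or $1$, because $s$ is injective on $\mathcal H$ with a positive definite derivative.

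For all positive weights, $\Gamma$ restricts to an invertible map of $\mathcal H$. Deforming $w$ linearly to $\mathbf 1$ deforms this map to the identity. Also, $T^\top$ preserves $\mathcal H$ and acts as the identity on $\mathbb R^C/\mathcal H$, so its determinant on $\mathcal H$ is $\det T<0$. By (14), all zeros of $F_0$ lie in $\mathcal U$, and $\deg(-F_0,\mathcal U)\in\{0,-1\}$.

*Second computation.* This is the classical argument for dissipative flows (see Krasnosel'skii and Zabreiko, 1984). Let $S_t$ be the flow of $F_0$. By assumption, every orbit eventually stays in $\mathcal O$. By compactness there is a $t_*$ such that each point of $\overline{\mathcal O}$ lies in $\mathcal O$ at some time in $[1,t_*]$. Hence $\mathcal A=\bigcup_{0\le t\le t_*}S_t(\overline{\mathcal O})$ is compact and forward invariant.

Take an open ball $\mathcal B\subset\mathcal H$ about the origin that contains $\mathcal A$. By compactness again, $S_{t_1}(\partial\mathcal B)\subset\mathcal A$ for some $t_1>0$. No point of $\partial\mathcal B$ is therefore stationary or periodic. The maps $(z-S_tz)/t$ for $0<t\le t_1$, extended by $-F_0$ at $t=0$, form a homotopy without zeros on $\partial\mathcal B$. The last map has degree $1$, since $\|S_{t_1}z\|<\|z\|$ on $\partial\mathcal B$.

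By excision, $\deg(-F_0,\mathcal U)=\deg(-F_0,\mathcal B)=1$. This contradicts the first computation. ∎

**Proposition 2 (Zero KL).**

*Proof.* Choose $p\in\Delta^\circ$ with $p_i$ uniquely largest and $p_j$ uniquely smallest, close enough to $e_i$ that $r_j>r_i$. Suppose that $z$ is stationary and $s(z)=p$. Write $\hat s=s(g\odot z)$. Since the law of $g$ does not depend on the label, stationarity reads $r_k\mathbb Eg_k=\mathbb E[g_k\hat s_k]$, or

$$
r_k-\mathbb E\hat s_k=\operatorname{Cov}(g_k,\hat s_k)/\mathbb Eg_k .\tag{15}
$$

The coordinates of $g$ are independent and nondegenerate. The function $\mathbb E[\hat s_k\mid g_k]$ is strictly increasing, constant or strictly decreasing according as $z_k$ is positive, zero or negative. Hence (15) has the sign of $z_k$.

The left sides of (15) sum to zero and $z\ne0$, so $z$ has coordinates of both signs. Its largest and smallest coordinates thus satisfy $z_i>0>z_j$. Then $\hat s_i>\hat s_j$ for every $g$, and (15) gives

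$$
r_i>\mathbb E\hat s_i>\mathbb E\hat s_j>r_j,
$$

a contradiction. ∎
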